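\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bB}{\boldsymbol B}
\newcommand{\bD}{\boldsymbol D}
\newcommand{\bI}{\boldsymbol I}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bGamma}{\boldsymbol \Gamma}
\newcommand{\bSigma}{\boldsymbol \Sigma}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
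\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normop}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Endogeneity of large multivariate Hawkes processes:\\ sharp sublinear observation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long a network of $d$ nodes must be observed in order to learn which fraction of its events is triggered from within. The data are the timestamps of a stationary multivariate Hawkes process on $[0,T]$, with unknown kernels and no sparsity or rank assumption. We prove that the time needed for accuracy $\varepsilon$ is $d^{1-\Theta(1/\log(1/\varepsilon))}$. It is attained by an estimator whose cost is linear in the number of events, on a time scale where neither the interaction matrix nor its spectral radius can be estimated. For reciprocal and assortative networks we find the exact limit of the minimax risk at $T=d^\gamma$. It is a step function of $\gamma$, with jumps at $1/2, 2/3, 3/4,\ldots$, whose $k$-th value is the error of best approximation of $y^{-1/2}$ by polynomials of degree $k$. For reciprocal networks of rank $r$, the threshold for consistency is $\gamma=1-1/(2r)$. The lower bounds rest on a new theorem showing that networks with matching spectral moments generate indistinguishable timestamps.
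\end{abstract}

\section{Introduction}

An event in a social network or in a market is either a response to an earlier event or the result of an outside cause. The share of the first kind is called the \emph{endogeneity}, or branching ratio, of the system. It separates viral from externally driven attention \citep{crane}, and its value in financial markets has been much debated \citep{filimonov,hardiman13}. The Hawkes process \citep{hawkes71} gives it a precise meaning. In fixed dimension it can be estimated from the moments of counts \citep{hardiman14,achab}, and minimax rates under long memory are given by \citet{herrera}.

For a large network, the usual approach is to estimate all baselines and interactions under a structural assumption. \citet{bacry20} use the Hawkes model to separate exogenous activity from mutual influence. They penalize a least-squares criterion by $\ell_1$ and trace norms, and bound its prediction error in terms of a restricted eigenvalue. Other results under sparsity include \citet{hansen}, \citet{rousseau}, \citet{baars} and \citet{linker}. Without sparsity, even a matrix of bounded rank requires an observation time roughly proportional to the number $d$ of nodes. \citet{chevallier} obtain this order for community recovery in a related model.

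A second approach targets a global quantity directly. \citet{delattre} consider an Erd\H os--R\'enyi network with a single baseline and a single kernel. They estimate its three global parameters once $T$ is slightly larger than $\sqrt d$, and support the optimality of their rate by a Gaussian toy model. Their formulas use the homogeneity of the random graph. We know of no corresponding result for a general network.

In this paper we determine the observation time required by the endogeneity. We show the following for $T=d^\gamma$ with $\gamma<1$.
\begin{itemize}
\item For directed networks with unknown kernels, the minimax risk is exponentially small in $1/(1-\gamma)$, and no smaller (Theorem~\ref{thm:general}). Any fixed accuracy is thus reached in sublinear time, while consistency requires $T\ge d^{1-o(1)}$.
\item For reciprocal and assortative networks, the minimax risk converges to an explicit constant on each interval $1-1/k<\gamma<1-1/(k+1)$ (Theorem~\ref{thm:stairs}).
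\item For reciprocal networks of rank $r$, consistency has the sharp threshold $\gamma=1-1/(2r)$ (Theorem~\ref{thm:rank}). The scale $\sqrt d$ is the case $r=1$.
\item For the spectral radius, which coincides with the endogeneity when $d=1$, no estimator is asymptotically better than a constant guess (Corollary~\ref{cor:radius}).
\end{itemize}

The closest work in method is that of \citet{kong}, who estimate the explained variance of a linear regression from $o(d)$ independent samples. The exponents $1-1/k$ and the sample size $d^{1-1/\log(1/\varepsilon)}$ appear there. We borrow their idea of replacing an inverse covariance by a polynomial whose terms have unbiased estimators. Their lower bound concerns independent Gaussian vectors. It does not apply to one trajectory of a point process, where the interactions must be nonnegative and where statistics of all orders carry information.

Our main tool is therefore a new lower bound, Theorem~\ref{thm:match}. We use the van Trees inequality to replace self-excitation by hidden Gaussian factors. We then bound the information in about $dT$ timestamps by that in about $T\log^2d$ signs, which split into small trees. This reduction uses the erasure comparison of \citet{samorodnitsky} and \citet{pw17}, which underlies the information percolation bounds of \citet{pw20} and \citet{abbe}. The passage from moment matching to polynomial approximation is classical \citep{lepski,cai}.

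\section{The multivariate Hawkes model and its endogeneity}
\label{sec:model}

Let $N=(N_1,\ldots,N_d)$ be a stationary point process on $\R$ with intensities
\begin{equation*}
\lambda_j(t)=\mu_j+\sum_{j'=1}^d\int_{(-\infty,t)}\varphi_{j,j'}(t-s)\,dN_{j'}(s),
\end{equation*}
where $\mu_j\ge0$ and $\varphi_{j,j'}:\R_+\to\R_+$. We observe $N$ on $[0,T]$, and $\theta=(\mu,\varphi)$ is unknown. Put
\begin{equation*}
\bA=\Big(\int\varphi_{j,j'}\Big)_{j,j'},\qquad \psi_{j'}=\sum_{j=1}^d\varphi_{j,j'},\qquad \Lambda=(\bI-\bA)^{-1}\mu,\qquad \bar\Lambda=\sum_{j=1}^d\Lambda_j.
\end{equation*}
Thus $\Lambda_j$ is the mean rate of node $j$, and $\psi_j$ is the response of the whole network to one of its events. The \emph{endogeneity} is the fraction of events that have a parent,
\begin{equation}
\label{eq:eta}
\eta(\theta)=1-\frac{\sum_j\mu_j}{\bar\Lambda}=\sum_{j=1}^d v_j^2\int_0^\infty\psi_j,\qquad\text{where } v_j=\sqrt{\Lambda_j/\bar\Lambda}.
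\end{equation}
The mean size of a cascade is $1/(1-\eta(\theta))$. Throughout, we fix $\rho\in(0,1)$ and $L\ge1/(1-\rho)$.

\begin{definition}
The class $\cH_d$ consists of all $\theta$ such that, for every $j$,
\begin{enumerate}
\item[(i)] $\int\psi_j\le\rho$;
\item[(ii)] $\psi_j(t)\le Le^{-t/L}$, and $\psi_j$ has total variation at most $L$ on $\R_+$;
\item[(iii)] $1/L\le\Lambda_j\le L$.
\end{enumerate}
\end{definition}

Condition (i) says that an event has on average at most $\rho$ children. The graph is arbitrary, each pair of nodes may have its own kernel, and baselines may vanish. The minimax risk over $\Theta\subset\cH_d$ is
\begin{equation*}
\cR(\Theta,T)=\inf_{\hat\eta}\sup_{\theta\in\Theta}\E_\theta|\hat\eta-\eta(\theta)|.
\end{equation*}
It is nonincreasing in $T$.

Let $\bD=\diag(\Lambda)$. The entry $(\bA\bD)_{j,j'}$ is the rate of events of $j$ whose parent is an event of $j'$. We call the network \emph{reciprocal} if $\bA\bD$ is symmetric, and \emph{assortative} if it is moreover positive semidefinite. Overlapping communities give an example: $\bA\bD=\sum_c z_cz_c^\top$, with nonnegative membership vectors $z_c$. We write $\cS_d$ for the reciprocal networks in $\cH_d$, $\cS_d^+$ for the assortative ones, and $\cS_{d,r}$ for the reciprocal ones with $\rank\bA\le r$.

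For $\theta\in\cS_d$, the matrix $\bB=\bD^{-1/2}\bA\bD^{1/2}$ is symmetric, its spectrum lies in $[-\rho,\rho]$, and $\eta(\theta)=v^\top\bB v$. Let $\nu_\theta$ be the spectral measure of $\bSigma=(\bI-\bB)^{-2}$ at the unit vector $v$. Then
\begin{equation}
\label{eq:spectral}
\int y^\ell\,d\nu_\theta(y)=v^\top\bSigma^\ell v,\qquad \eta(\theta)=1-\int y^{-1/2}\,d\nu_\theta(y).
\end{equation}
This measure is carried by $[(1+\rho)^{-2},(1-\rho)^{-2}]$, and by
\begin{equation*}
J_\rho=[1,(1-\rho)^{-2}]
\end{equation*}
when $\theta\in\cS_d^+$.

\section{A new indistinguishability theorem for Hawkes networks}
\label{sec:lower}

We construct networks whose timestamps reveal only the first few moments of $\nu_\theta$.

\subsection{Notations}

We write $\TV$ for the total variation distance and $|\cdot|$ for the Euclidean norm. The letters $c,C$ stand for positive constants that do not depend on $d$, $T$ or $\theta$. By $\xi$ we denote a stationary Ornstein--Uhlenbeck process, centered, with covariance $\frac12e^{-|t-s|}$. For $n\ge2$ we set $\chi_n(z)=\frac{\sqrt n}2\tanh(2z/\sqrt n)$. This function is odd, and
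\begin{equation}
\label{eq:chi}
|\chi_n(z)|\le|z|\wedge\frac{\sqrt n}2,\qquad 0\le\chi_n'\le1,\qquad|\chi_n(z)-z|\le\frac{4|z|^3}{3n}.
\end{equation}

\subsection{An approximation by Gaussian factors}

\begin{proposition}
\label{prop:cox}
Let $\alpha\ge1$. Consider the stationary univariate Hawkes process with baseline $n/\alpha$ and kernel $(\alpha-1)e^{-\alpha t}$, and the Cox process directed by
\begin{equation*}
n+\sqrt n\,\chi_n\big(\sqrt{\alpha^2-1}\,\xi(t)\big).
\end{equation*}
The total variation distance between their laws on $[0,T]$ is at most $C\sqrt{(T+\log n)/n}$, where $C$ depends only on $\alpha$.
\end{proposition}

The proof is in Section~\ref{sec:proof-cox}. \citet{hawkes71} already noted that a self-exciting process and a Cox process can share their covariance, and the kernels that admit an exact Cox representation are characterized in \citet{coxpaper}. Here we need the directing process to be essentially Gaussian, and we need $T$ to be almost as large as $n$.

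\subsection{Networks with matching moments}

Let $\nu=\sum_qp_q\delta_{y_q}$ be a finitely supported probability measure on $J_\rho$, with all $p_q>0$, and put $\alpha_q=\sqrt{y_q}$. Draw independent labels $\sigma_1,\ldots,\sigma_d$ with law $(p_q)$, and let $d_q$ be the number of nodes labelled $q$. For $\sigma_j=q$, define
\begin{equation}
\label{eq:planted}
\mu_j=\frac1{\alpha_q},\qquad\varphi_{j,j'}(t)=\ind{\sigma_{j'}=q}\,\frac{\alpha_q-1}{d_q}\,e^{-\alpha_qt}.
\end{equation}
This network belongs to $\cS_d^+$ and has $\Lambda_j=1$ for all $j$. Community $q$ has branching ratio $1-y_q^{-1/2}$. The rank of $\bA$ is at most the number of atoms $y_q>1$, and $\nu_\theta=\sum_q(d_q/d)\delta_{y_q}$. Let $\Q_\nu$ be the law of the timestamps on $[0,T]$, the labels being hidden.

\begin{theorem}
\label{thm:match}
Let $k\ge1$, and let $\nu_0,\nu_1$ be finitely supported probability measures on $J_\rho$ with the same moments of orders $1,\ldots,k$. If $T=d^\gamma$ with $0<\gamma<1-1/(k+1)$, then
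\begin{equation*}
\TV(\Q_{\nu_0},\Q_{\nu_1})\to0\qquad\text{as }d\to\infty.
\end{equation*}
\end{theorem}

The proof is in Section~\ref{sec:proof-match}. The exponent is sharp: we show below that the moment of order $k+1$ can be estimated as soon as $\gamma>1-1/(k+1)$. The difficulty is that both laws are mixtures, and that both are in general easy to distinguish from independent Poisson processes. A second moment bound against that reference is therefore of no use.

\section{The procedure}
\label{sec:procedure}

Our estimators are linear combinations of products of covariance matrices. Fix an integer $k\ge1$ and a window length $w>0$. For bounded functions $g,h$ supported in $(0,w]$, let $\bS(g,h)$ be the $d\times d$ matrix
\begin{equation*}
\bS(g,h)_{j,j'}=\frac1{\sqrt{\Lambda_j\Lambda_{j'}}}\Cov\Big(\int g\,dN_j,\int h\,dN_{j'}\Big).
\end{equation*}

\paragraph{Products of covariances.}
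Put $u=T/(4k+2)$ and $n=\lfloor u/w\rfloor$. For $i=0,\ldots,2k$, let $N^{(i)}$ be the restriction of $N$ to $(2iu,(2i+1)u]$, shifted to $(0,u]$. Let $\hat\Lambda_j$ be the projection of $N_j^{(0)}((0,u])/u$ onto $[1/L,L]$, and define $\hat v$ from $\hat\Lambda$ as in \eqref{eq:eta}. For $\ell=1,\ldots,k$, put $W^{(\ell)}=(N^{(2\ell-1)}-N^{(2\ell)})/\sqrt2$ and
\begin{equation*}
\hat\bS_\ell(g,h)_{j,j'}=\frac1{n\sqrt{\hat\Lambda_j\hat\Lambda_{j'}}}\sum_{i=0}^{n-1}\int g(t-iw)\,dW_j^{(\ell)}(t)\int h(t-iw)\,dW_{j'}^{(\ell)}(t).
\end{equation*}
These matrices have rank $o(d)$ when $T=o(d)$. Their products are nevertheless accurate in the direction $v$.

\begin{proposition}
\label{prop:products}
Let $T=d^\gamma$ with $1-1/k<\gamma<1$. Fix $\ell\le k$ and bounded functions $g_1,h_1,\ldots,g_\ell,h_\ell$ supported in $(0,w]$. Then
\begin{equation*}
\hat v^\top\hat\bS_1(g_1,h_1)\cdots\hat\bS_\ell(g_\ell,h_\ell)\hat v-v^\top\bS(g_1,h_1)\cdots\bS(g_\ell,h_\ell)v\to0
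\end{equation*}
in probability as $d\to\infty$, uniformly over $\theta\in\cH_d$.
\end{proposition}

The proof is in Section~\ref{sec:proof-products}.

\paragraph{General networks.}
We regress the total count in one time bin on the counts of all nodes in earlier bins. This is a discrete form of the Wiener--Hopf equation \citep{bacrymuzy,kirchner}. Set
\begin{equation*}
\delta=\rho^k,\qquad H=\big\lceil(1+Lk\log(1/\rho))/\delta\big\rceil,\qquad\tau=H\delta,\qquad w=\tau+\delta,
\end{equation*}
and $h_m=\delta^{-1/2}\ind{(\tau-m\delta,\,\tau-(m-1)\delta]}$ for $m=0,\ldots,H$. Define by blocks
\begin{equation*}
\bGamma=\big(\bS(h_m,h_{m'})\big)_{1\le m,m'\le H},\qquad\bg=\big(\bS(h_m,h_0)v\big)_{1\le m\le H},\qquad\bv=(v)_{1\le m\le H}.
\end{equation*}
Define $\hat\bGamma_\ell$, $\hat\bg_\ell$ and $\hat\bv$ in the same way from $\hat\bS_\ell$ and $\hat v$. The endogeneity is close to $\bv^\top\bGamma^{-1}\bg$, and we replace the inverse by a polynomial. Let $\pi(y)=\sum_{\ell=0}^{k-1}\pi_\ell y^\ell$ be such that $1-y\pi(y)$ is proportional to the Chebyshev polynomial of degree $k$ of the interval $J=[(1+\sqrt\rho)^{-2},(1-\sqrt\rho)^{-2}]$. The ratio $\kappa$ of the endpoints of $J$ satisfies $(\sqrt\kappa-1)/(\sqrt\kappa+1)=\sqrt\rho$, so the usual Chebyshev bound reads
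\begin{equation}
\label{eq:cheb}
\max_{y\in J}|1-y\pi(y)|\le2\rho^{k/2}.
\end{equation}
The estimator $\hat\eta_k$ is the projection onto $[0,\rho]$ of
\begin{equation}
\label{eq:estimator}
\sum_{\ell=1}^k\pi_{\ell-1}\,\hat\bv^\top\hat\bGamma_1\cdots\hat\bGamma_{\ell-1}\,\hat\bg_\ell.
\end{equation}
Each $\hat\bS_\ell$ is a sum of $n$ matrices of rank one, so it never has to be formed. For fixed $k$, computing $\hat\eta_k$ takes one pass over the events and $O(dT)$ further operations.

\paragraph{Reciprocal networks.}
Here we take one long window, $h=w^{-1/2}\ind{(0,w]}$, and estimate the moments of $\nu_\theta$ by $\hat m_0=1$ and
\begin{equation}
\label{eq:moments}
\hat m_\ell=\hat v^\top\hat\bS_1(h,h)\cdots\hat\bS_\ell(h,h)\hat v,\qquad\ell=1,\ldots,k.
\end{equation}
The statistic $\hat m_1$ is an empirical variance-to-mean ratio of the pooled counts. Hence $1-\hat m_1^{-1/2}$ is a version of the estimator of \citet{hardiman14}. By \eqref{eq:spectral} and Jensen's inequality, its target exceeds $\eta(\theta)$ unless $\nu_\theta$ is a point mass. The higher moments correct this bias.

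\section{Sharp minimax bounds}
\label{sec:main}

We begin with the full class $\cH_d$.

\begin{theorem}
\label{thm:general}
There are $c,C>0$, depending only on $\rho$ and $L$, such that for all $k\ge1$ and $1-1/k<\gamma<1-1/(k+1)$,
\begin{equation*}
\frac c{\sqrt k}\Big(\frac\rho{2-\rho}\Big)^k\le\liminf_{d\to\infty}\cR(\cH_d,d^\gamma)\le\limsup_{d\to\infty}\cR(\cH_d,d^\gamma)\le C\sqrt k\,\rho^{k/2}.
\end{equation*}
The upper bound holds for $\hat\eta_k$. In particular, $\cR(\cH_d,T_d)\to0$ if and only if $\liminf\log T_d/\log d\ge1$.
\end{theorem}

Let $\gamma(\varepsilon)$ be the infimum of the exponents $\gamma$ for which $\limsup\cR(\cH_d,d^\gamma)\le\varepsilon$. Since $\rho/(2-\rho)\ge\rho^2$, Theorem~\ref{thm:general} gives, as $\varepsilon\to0$,
\begin{equation*}
\Big(\frac12-o(1)\Big)\frac{\log(1/\rho)}{\log(1/\varepsilon)}\le1-\gamma(\varepsilon)\le\big(2+o(1)\big)\frac{\log(1/\rho)}{\log(1/\varepsilon)}.
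\end{equation*}
Near criticality, the saving in the exponent is thus proportional to $1-\rho$.

For assortative networks we obtain the risk itself. Define
\begin{equation*}
E_k(\rho)=\min_{\deg Q\le k}\ \max_{y\in J_\rho}\big|y^{-1/2}-Q(y)\big|,
\end{equation*}
where the minimum is over real polynomials.

\begin{theorem}
\label{thm:stairs}
For all $k\ge1$ and $1-1/k<\gamma<1-1/(k+1)$,
\begin{equation*}
\lim_{d\to\infty}\cR(\cS_d^+,d^\gamma)=E_k(\rho).
\end{equation*}
\end{theorem}

For instance, extending the observation from $d^{0.51}$ to $d^{0.66}$ leaves the limiting risk unchanged. The next result quantifies the benefit of a low-rank assumption.

\begin{theorem}
\label{thm:rank}
Let $r\ge1$. If $\gamma>1-1/(2r)$, then $\cR(\cS_{d,r},d^\gamma)\to0$. If $0<\gamma<1-1/(2r)$, then $\liminf\cR(\cS_{d,r}\cap\cS_d^+,d^\gamma)>0$.
\end{theorem}

The upper bounds above hold in a regime where the interaction matrix is out of reach.

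\begin{corollary}
\label{cor:radius}
Let $T=d^\gamma$ with $0<\gamma<1$. Over $\cH_d$, the minimax absolute error for the spectral radius of $\bA$ tends to $\rho/2$, which is the risk of the constant estimator $\rho/2$. Moreover,
\begin{equation*}
\liminf_{d\to\infty}\ \inf_{\hat\bA}\sup_{\theta\in\cH_d}\E_\theta\normop{\hat\bA-\bA}\ge\rho/2.
\end{equation*}
Both statements remain true over $\cS_{d,r}\cap\cS_d^+$, for some $r$ depending only on $\gamma$.
\end{corollary}

These results are proved in Sections~\ref{sec:proof-upper} and~\ref{sec:proof-lower}. The obstruction is not caused by the nonparametric kernels. Take the parametric model of \citet{bacry20} in its stationary regime, with a \emph{known} dictionary of $K\ge2$ exponentials of rates $1<\alpha_1<\cdots<\alpha_K\le1/(1-\rho)$. Section~\ref{sec:proof-lower} shows that the endogeneity cannot be estimated consistently in this model when $\gamma<1-1/K$.

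\section{Conclusion}

The endogeneity of a large Hawkes network can be measured to any fixed accuracy well before the network can be estimated. In a reciprocal network, the $k$-th moment of the spectral measure becomes available at time $d^{1-1/k}$, and in the worst case the timestamps reveal nothing more.

Our statements are asymptotic in $d$ for fixed $k$, and they do not cover the exponents $\gamma=1-1/k$ themselves. For directed networks, the two exponential rates in Theorem~\ref{thm:general} differ by a factor of at most four, and the exact limit is open. So are the thresholds for sparse networks and for networks with one known kernel shape.

\section{Proofs}

We first prove the results of Section~\ref{sec:lower}, then Proposition~\ref{prop:products}, and finally the results of Section~\ref{sec:main}.

\subsection{Proof of Proposition~\ref{prop:cox}}
\label{sec:proof-cox}

If $\alpha=1$, both processes are Poisson with rate $n$. Assume $\alpha>1$, and put $b=\alpha-1$, $x=\alpha^2-1$ and $\chi=\chi_n$. Write
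\begin{equation*}
G_t=\sqrt x\,\xi(t)=\sqrt x\int_{-\infty}^te^{-(t-s)}\,dB_s,
\end{equation*}
where $B$ is a Brownian motion. Let $N$ be the Cox process on $\R$. Its mean rate is $n$, since $\chi$ is odd. Let $(\mathcal F_t)$ be its own filtration, and set
\begin{equation*}
\hat G_t=\E[G_t\mid\mathcal F_{t-}],\qquad Z_t=\frac b{\sqrt n}\int_{(-\infty,t)}e^{-\alpha(t-s)}(dN_s-n\,ds).
\end{equation*}
The Hawkes intensity, evaluated on the past of $N$, is $\lambda_t=n+\sqrt nZ_t\ge n/\alpha$. The true $\mathcal F_t$-intensity of $N$ is $\hat\lambda_t=n+\sqrt n\,\E[\chi(G_t)\mid\mathcal F_{t-}]$ \citep{bremaud}. We compare the two by showing that the linear filter $Z$ is almost optimal.

\paragraph{Error of the linear filter.}
Given $G$, the variable $Z_0$ has mean $b\int_{-\infty}^0e^{\alpha s}\chi(G_s)\,ds$. Its conditional variance has expectation $b^2/(2\alpha)$. By Fubini's theorem,
\begin{equation*}
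G_0-b\int_{-\infty}^0e^{\alpha s}G_s\,ds=\sqrt x\int_{-\infty}^0e^{\alpha s}\,dB_s,
\end{equation*}
which has variance $x/(2\alpha)$. By \eqref{eq:chi}, the $L^2$ norm of $\chi(G_s)-G_s$ is at most $C/n$. Since $b^2+x=2\alpha b$, we get
\begin{equation}
\label{eq:linear}
\E(G_0-Z_0)^2\le b+C/n.
\end{equation}

\paragraph{Error of any filter.}
The van Trees inequality \citep{gill} states that, in a regular model with a $\mathcal N(0,s^2)$ prior on a real parameter, every estimator has Bayes quadratic risk at least $(s^{-2}+\E I)^{-1}$. Here $I$ is the Fisher information. Its use in filtering goes back to \citet{bobrovsky}. Let
\begin{equation*}
\vartheta=\frac{2\alpha\sqrt x}{\alpha+1}\int_{-\infty}^0e^{\alpha s}\,dB_s.
\end{equation*}
Then $\Var\vartheta=2\alpha b/(\alpha+1)$ and $\Cov(G_t,\vartheta)=e^{\alpha t}\Var\vartheta$ for $t\le0$. Hence the process $G_t^\perp=G_t-\vartheta e^{\alpha t}$, $t\le0$, is independent of $\vartheta$.

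Given $G^\perp$ and $\vartheta$, the restriction of $N$ to $[-m,0)$ is Poisson. Its intensity is smooth in $\vartheta$, with a bounded derivative, and lies in $[n/2,3n/2]$. The model is therefore regular. By symmetry and \eqref{eq:chi}, its mean Fisher information is
\begin{equation*}
\int_{-m}^0e^{2\alpha t}\,\E\frac{\chi'(G_t)^2}{1+\chi(G_t)/\sqrt n}\,dt\le\frac1{2\alpha}\E\frac1{1-\chi(G_0)^2/n}\le\frac1{2\alpha}+\frac Cn.
\end{equation*}
Once $G^\perp$ is known, estimating $G_0$ amounts to estimating $\vartheta$. We apply the van Trees inequality given $G^\perp$, use Jensen's inequality, and let $m\to\infty$ by martingale convergence. This gives
\begin{equation}
\label{eq:vantrees}
\E(G_0-\hat G_0)^2\ge\Big(\frac{\alpha+1}{2\alpha b}+\frac1{2\alpha}+\frac Cn\Big)^{-1}=\Big(\frac1b+\frac Cn\Big)^{-1}\ge b-\frac{Cb^2}n.
\end{equation}
By orthogonality, \eqref{eq:linear} and \eqref{eq:vantrees} yield $\E(\hat G_0-Z_0)^2\le C/n$. Hence $\E(\hat\lambda_t-\lambda_t)^2\le C$ for all $t$.

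\paragraph{Comparison of the laws.}
Put $t_0=2\log n$. Let $N'$ follow the Cox law up to time $-t_0$, and continue with the Hawkes intensity computed from its whole past. The Kullback--Leibler divergence of the law of $N$ from that of $N'$, up to time $T$, is
\begin{equation*}
\E\int_{-t_0}^T\Big(\hat\lambda_t\log\frac{\hat\lambda_t}{\lambda_t}-\hat\lambda_t+\lambda_t\Big)dt\le\E\int_{-t_0}^T\frac{(\hat\lambda_t-\lambda_t)^2}{\lambda_t}\,dt\le\frac{C(T+t_0)}n.
\end{equation*}
After time $-t_0$, both $N'$ and the stationary Hawkes process consist of the clusters of new immigrants, which we take to be the same, and of the descendants of earlier events. In both cases these descendants have mean rate $(bn/\alpha)e^{-(t+t_0)}$ at time $t$, because $\alpha-b=1$. So the two processes agree on $[0,T]$ with probability at least $1-2/n$. Pinsker's inequality concludes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:match}}
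\label{sec:proof-match}

In this section, constants may depend on $k,\gamma,\nu_0,\nu_1$. For $\nu\in\{\nu_0,\nu_1\}$ put
\begin{equation*}
x_q=y_q-1,\qquad s_\ell=\sum_qp_qx_q^\ell,\qquad G_q=\sqrt{x_q/p_q}\;\xi_q,
\end{equation*}
where the $\xi_q$ are independent copies of $\xi$, independent of the labels. The numbers $s_0,\ldots,s_k$ are the same for both measures. We may assume $s_1>0$, since otherwise $\nu_0=\nu_1=\delta_1$. Let $M=\log d$, and let $[z]$ denote the projection of $z$ onto $[-M,M]$.

\paragraph{Step 1: a factor model.}
Let $\Q'_\nu$ be the law of the process in which, given the labels and $(G_q)$, the nodes are independent Poisson processes with intensities
\begin{equation}
\label{eq:factor}
1+d^{-1/2}[G_{\sigma_j}(t)].
\end{equation}
We claim that $\TV(\Q_\nu,\Q'_\nu)\to0$. Condition on labels such that $|d_q-p_qd|\le M\sqrt d$ for all $q$. This event has probability tending to one.

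Under \eqref{eq:planted} the communities are independent. The pooled events of community $q$ form the Hawkes process of Proposition~\ref{prop:cox} with $n=d_q$, and each event is assigned to a uniformly chosen member. At a cost $o(1)$ in total variation, we can thus give each member the Cox intensity $1+d_q^{-1/2}\chi_{d_q}(\sqrt{x_q}\,\xi_q(t))$. Given $(\xi_q)$, this process and \eqref{eq:factor} are both Poisson, with intensities at least $1/2$ for large $d$. Their mean Kullback--Leibler divergence is at most
\begin{equation*}
2T\sum_q\E\Big(\chi_{d_q}\big(\sqrt{x_q}\,\xi_q(0)\big)-\sqrt{d_q/d}\,[G_q(0)]\Big)^2\le CT\Big(\frac{M^2}d+e^{-cM^2}\Big)\to0.
\end{equation*}
This proves the claim.

\paragraph{Step 2: from weak observations to rare ones.}
The next lemma is known \citep{samorodnitsky,pw17}, and we include its short proof. We write $I$ for mutual information.

\begin{lemma}
\label{lem:erasure}
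Let $U$ be a bit and $X$ a finite vector of signs, with any joint law. Let $Y_i=X_i\zeta_i$, where the $\zeta_i$ are independent signs of mean $\epsilon$, independent of $(U,X)$. Let $\tilde Y$ be obtained by erasing each coordinate of $X$ independently with probability $1-\epsilon^2$. Then $I(U;Y)\le I(U;\tilde Y)$.
\end{lemma}

\begin{proof}
The channel $X_i\mapsto Y_i$ contracts Kullback--Leibler divergence by the factor $\epsilon^2$ \citep{ahlswede}. With $Z=((\tilde Y_m)_{m<i},(Y_m)_{m>i})$, this gives
\begin{equation*}
I(U;Y_i\mid Z)\le\epsilon^2I(U;X_i\mid Z)=I(U;\tilde Y_i\mid Z).
\end{equation*}
Replace the coordinates one at a time.
\end{proof}

Let $U$ be a uniform bit and take $\nu=\nu_U$. Let $\Pi$ be an independent Poisson process on $\{1,\ldots,d\}\times[0,T]$, with rate $2$ at each node. Given $\Pi$, the labels and $(G_q)$, attach to the points $(j,t)\in\Pi$ independent signs $X_{j,t}$ with means
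\begin{equation}
\label{eq:signs}
[G_{\sigma_j}(t)]/M.
\end{equation}
Form $Y$ as in Lemma~\ref{lem:erasure}, with $\epsilon=M/\sqrt d$. The points where $Y=1$ have intensities \eqref{eq:factor}. The points that survive erasure form a Poisson process $\cD$ with rate $2M^2/d$ at each node. It is independent of $U$, of the labels and of $(G_q)$.

If two laws are at total variation distance $\Delta$, the information that a sample carries on a uniform choice between them lies in $[\Delta^2/2,\Delta\log2]$. Applying Lemma~\ref{lem:erasure} given $\Pi$, we obtain
\begin{equation}
\label{eq:reduction}
\TV(\Q'_{\nu_0},\Q'_{\nu_1})^2\le2\,\E\Delta(\cD).
\end{equation}
Here $\Delta(\cD)$ is the total variation distance, for fixed $\cD$, between the laws of $(X_{j,t})_{(j,t)\in\cD}$ under $\nu_0$ and $\nu_1$.

\paragraph{Step 3: the surviving points form small trees.}
Call a node \emph{repeated} if it has at least two points in $\cD$. Order the points of the repeated nodes by time, and cut this list at each gap larger than $M^2$. We call the pieces \emph{bursts}. Let $\cG$ be the bipartite multigraph whose vertices are the repeated nodes and the bursts. Each point of a repeated node is an edge, joining its node to its burst.

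\begin{lemma}
\label{lem:forest}
With probability tending to one, $\cD$ has at most $d$ points, and every component of $\cG$ is a tree with at most $k$ bursts.
\end{lemma}

\begin{proof}
The mean size of $\cD$ is $2M^2T=o(d)$, which gives the first assertion.

We next bound the length of the bursts. Fix an integer $m>2/(1-\gamma)$. The probability that some node has $m$ points or more is at most $d(2M^2T/d)^m=o(1)$. Cover $[0,T]$ by $O(T)$ intervals of length $2m^2M^2$, so that any subinterval of half that length lies in one of them. A given node is repeated and has a point in a given interval with probability at most $d^{\gamma-2+o(1)}$. The probability that some interval meets $m$ repeated nodes is therefore at most $Td^{m(\gamma-1)+o(1)}=o(1)$. Outside these two events, each burst has fewer than $m^2$ points, and hence length at most $m^2M^2$.

Now fix a connected bipartite multigraph with $n_1$ nodes, $n_2$ bursts and $n_3$ edges. A copy of it in $\cG$ requires $n_1$ distinct nodes and $n_3$ distinct points of $\cD$, with the points of each burst within $m^2M^2$ of one another. By the Mecke formula, the mean number of such configurations is at most
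\begin{equation*}
d^{n_1}\Big(\frac{2M^2}d\Big)^{n_3}T^{n_2}(2m^2M^2)^{n_3-n_2}=d^{\,n_1-n_3+\gamma n_2+o(1)}.
\end{equation*}
A component with more than $k$ bursts contains a tree with $n_2=k+1$, $n_1\le k$ and $n_3=n_1+k$. The exponent is then $1-(k+1)(1-\gamma)<0$. In a component with at most $k$ bursts, a cycle or a double edge has $n_1=n_2\le k$ and $n_3=2n_2$. The exponent is then $-(1-\gamma)n_2<0$. There are finitely many such shapes, so with probability tending to one none of them occurs.
\end{proof}

From now on $\cD$ is fixed and has the properties of Lemma~\ref{lem:forest}. Each node of $\cG$ has degree at least two, so each component has at most $2k$ edges. By \eqref{eq:reduction}, it remains to show that $\Delta(\cD)\to0$ uniformly over such $\cD$.

\paragraph{Step 4: decoupling the components.}
Put
\begin{equation*}
\bar G=\sum_qp_qG_q,\qquad V_q=G_q-\frac{x_q}{s_1}\bar G.
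\end{equation*}
The process $\bar G$ has the law of $\sqrt{s_1}\,\xi$ under both hypotheses. A covariance computation shows that $V=(V_q)$ is independent of $\bar G$. It is a vector Ornstein--Uhlenbeck process, with
\begin{equation}
\label{eq:covV}
\Cov(V_q(t),V_{q'}(t'))=\frac12e^{-|t-t'|}\Big(\ind{q=q'}\frac{x_q}{p_q}-\frac{x_qx_{q'}}{s_1}\Big).
\end{equation}
We modify the law of the signs in two ways.

First, the label of a node with a single point $(j,t)$ affects only one sign. After averaging over this label, that sign has mean $\sum_qp_q[G_q(t)]/M$. We replace this by $[\bar G(t)]/M$. The two means agree unless $\max_q|G_q(t)|>M$.

Second, on a burst whose first time is $t_1$, we replace $V(t)$ by
\begin{equation*}
V'(t)=V(t)+e^{-(t-t_1+M^2)}\big(V^*-V(t_1-M^2)\big),
\end{equation*}
where $V^*$ is a fresh independent copy of $V(0)$ for each burst. On the burst, $V'$ has the law of $V$. It depends only on $V^*$ and on the noise driving $V$ between $t_1-M^2$ and the end of the burst. Different bursts are therefore independent. In \eqref{eq:signs} we use $G'_q=(x_q/s_1)\bar G+V'_q$ in place of $G_q$.

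Coupling the signs one by one, we see that the two changes cost at most $Cde^{-cM^2}$ in total variation. After them, and given $\bar G$, the signs of the single points and the sign vectors of the components of $\cG$ are all independent. The former have the same conditional law under both hypotheses.

Consider a component with edge set $\mathcal E$. Given $\bar G$, its signs equal $z\in\{-1,1\}^{\mathcal E}$ with probability
\begin{equation}
\label{eq:fourier}
2^{-\#\mathcal E}\sum_{F\subset\mathcal E}M^{-\#F}\prod_{(j,t)\in F}z_{j,t}\ \E\Big[\prod_{(j,t)\in F}[G'_{\sigma_j}(t)]\ \Big|\ \bar G\Big].
\end{equation}
Since $\#\mathcal E\le2k$, removing the projections $[\cdot]$ changes \eqref{eq:fourier} by at most $Ce^{-cM^2}$ in $L^1$. We show in the last step that, for every $F\subset\mathcal E$,
\begin{equation}
\label{eq:wick}
\E\Big[\prod_{(j,t)\in F}G'_{\sigma_j}(t)\ \Big|\ \bar G\Big]\quad\text{is the same function of $\bar G$ under $\nu_0$ and $\nu_1$.}
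\end{equation}
Summing over the components, of which there are at most $d$, then gives $\Delta(\cD)\le Cde^{-cM^2}\to0$.

\paragraph{Step 5: a tree with $k$ bursts involves only $k$ moments.}
Given the labels and $\bar G$, the variables $G'_{\sigma_j}(t)$ are jointly Gaussian, with means $x_{\sigma_j}\bar G(t)/s_1$. Their covariance is given by \eqref{eq:covV} inside a burst, and vanishes between bursts. We expand the product by Wick's formula and split each covariance into its two terms. The expectation in \eqref{eq:wick} becomes a linear combination of terms
\begin{equation}
\label{eq:term}
\E\Big[\prod_{\{(j,t),(j',t')\}\in\mathcal L}\ind{\sigma_j=\sigma_{j'}}\frac{x_{\sigma_j}}{p_{\sigma_j}}\prod_{(j,t)\text{ free}}x_{\sigma_j}\Big],
\end{equation}
with coefficients that depend only on $\cD$, $\bar G$ and $s_1$. Here $\mathcal L$ is a set of disjoint pairs of points of $F$, each pair lying in one burst. We call these pairs \emph{links}, and the other points of $F$ are \emph{free}.

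Group the nodes that appear in $F$ into the classes connected by links. The labels are independent, so \eqref{eq:term} factorizes over the classes. Consider a class with $n_1$ nodes, $a$ links and $a'$ free points, and let $n_2$ be the number of bursts that these points meet. Then
\begin{equation*}
n_1\le a+1,\qquad n_2\le a+a'.
\end{equation*}
The $2a+a'$ points are the edges of a connected subgraph of the forest $\cG$, so $2a+a'=n_1+n_2-1$. Both inequalities are therefore equalities. The class contributes the factor
\begin{equation*}
\sum_qp_q^{a+1}\Big(\frac{x_q}{p_q}\Big)^ax_q^{a'}=s_{a+a'}=s_{n_2}.
\end{equation*}
Since $n_2\le k$, this factor is the same under both hypotheses. This proves \eqref{eq:wick}, and Theorem~\ref{thm:match} follows. \qed

\subsection{Proof of Proposition~\ref{prop:products}}
\label{sec:proof-products}

We regard $\mu$ and $\Lambda$ as the measures $\mu_j\,dt$ and $\Lambda_j\,dt$ on $\{1,\ldots,d\}\times\R$. For a function $f$ on this space, $\norm f_p$ is its $L^p(\Lambda)$ norm, and $N(f)=\sum_j\int f(j,t)\,dN_j(t)$. Define
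\begin{equation*}
(Pf)(j',s)=\sum_j\int_0^\infty\varphi_{j,j'}(t)f(j,s+t)\,dt.
\end{equation*}
Since $\bA\Lambda\le\Lambda$ entrywise, $P$ has norm at most one on $L^1(\Lambda)$. Condition (i) and Jensen's inequality give $|Pf|^p\le\rho^{p-1}P|f|^p$. Hence
\begin{equation}
\label{eq:P}
\norm{Pf}_p\le\rho^{1-1/p}\norm f_p\qquad(p\ge1).
\end{equation}

By \citet{hawkesoakes}, $N$ is the superposition of a Poisson process of clusters. Its intensity measure is $\Xi=\int\mathrm{Law}(\cC_z)\,\mu(dz)$, where $\cC_z$ consists of an event at $z$ and all its descendants. We write $\cC(f)$ for the sum of $f$ over a cluster $\cC$. The $p$-th cumulant of $N(f)$ is $\int\cC(f)^p\,d\Xi$.

\begin{lemma}
\label{lem:moments}
Let $\theta\in\cH_d$ and let $f$ be bounded and integrable. Then
\begin{equation*}
\Var N(f)=\norm{(\mathrm{Id}-P)^{-1}f}_2^2,\qquad\int\cC(|f|)^p\,d\Xi\le C\norm f_p^p\quad(p=2,3,\ldots),
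\end{equation*}
where $C$ depends only on $p$ and $\rho$.
\end{lemma}

\begin{proof}
Let $f\ge0$ and $m_i(z)=\E\,\cC_z(f)^i$. The variable $\cC_z(f)-f(z)$ is compound Poisson. So the first cumulant of $\cC_z(f)$ is $m_1=f+Pm_1$, and its cumulant of order $i\ge2$ is $Pm_i$. The moment--cumulant formula gives
\begin{equation*}
m_i=Pm_i+R_i\qquad(i\ge2).
\end{equation*}
Here $R_i$ is a finite sum of products of at least two factors among $m_1,Pm_2,\ldots,Pm_{i-1}$, whose indices add up to $i$. In particular $R_2=m_1^2$. Cutting the clusters after finitely many generations and using monotone convergence, we get $m_1=\sum_{n\ge0}P^nf$ and $m_i=\sum_{n\ge0}P^nR_i$. Since $\Lambda=\sum_n\bA^n\mu$, it follows that
\begin{equation*}
\int\cC(f)^p\,d\Xi=\int m_p\,d\mu=\int R_p\,d\Lambda.
\end{equation*}
For $p=2$ this is the variance formula, and it extends to signed $f$ by polarization.

Now fix $p$. By \eqref{eq:P}, the series $\sum_nP^n$ is bounded on $L^{p/i}(\Lambda)$ for $i<p$. By induction and H\"older's inequality, $\norm{m_i}_{p/i}\le C\norm f_p^i$ for $i<p$. A last application of H\"older's inequality gives $\norm{R_p}_1\le C\norm f_p^p$.
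\end{proof}

\begin{lemma}
\label{lem:variance}
Let $W=(N-N')/\sqrt2$, where $N'$ is an independent copy of $N$. Let $f,f'$ be bounded and supported in the time interval $(0,w]$, and let $f_i,f_i'$ be their shifts by $iw$. Then
\begin{equation*}
\Var\sum_{i=0}^{n-1}W(f_i)W(f'_i)\le Cn\big(\norm f_2^2\norm{f'}_2^2+\norm f_4^2\norm{f'}_4^2\big).
\end{equation*}
\end{lemma}

\begin{proof}
We use the Poincar\'e inequality for Poisson processes \citep[Chapter 18]{last}. It bounds the variance of a square-integrable functional by the mean squared change caused by adding a point, integrated against the intensity measure. Adding a cluster $\cC$ to $N$ or to $N'$ changes our sum by
\begin{equation*}
\pm\frac1{\sqrt2}\,\cC\Big(\sum_iW(f_i')f_i\Big)\pm\frac1{\sqrt2}\,\cC\Big(\sum_iW(f_i)f_i'\Big)+\frac12\sum_i\cC(f_i)\cC(f_i').
\end{equation*}
The shifts have disjoint supports. By Lemma~\ref{lem:moments} with $p=2$, each of the first two terms contributes at most $Cn\norm f_2^2\norm{f'}_2^2$. The last term is bounded by $\cC(\sum_i|f_i|)\,\cC(\sum_i|f_i'|)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:moments} with $p=4$, it contributes at most $Cn\norm f_4^2\norm{f'}_4^2$.
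\end{proof}

\paragraph{The segments are almost independent.}
By (i) and (ii), there is $c>0$ such that $\int e^{ct}\psi_j(t)\,dt\le(1+\rho)/2$ for all $j$. Summing over generations, a cluster has on average at most $Ce^{-ct}$ events born more than $t$ after its root. Since $\sum_j\mu_j\le Ld$, the probability that some cluster meets two of the $2k+1$ segments is at most $Cde^{-cu}=o(1)$. The families of clusters that meet only one given segment are independent. Hence the joint law of $N^{(0)},\ldots,N^{(2k)}$ is within $o(1)$ in total variation of the product of its marginals. We may therefore assume that the segments are independent.

\paragraph{The rates.}
By Lemma~\ref{lem:moments}, each cumulant of $N_j((0,u])$ is $O(u)$. Its central moment of order $2p$ is therefore $O(u^p)$. Taking $p>1/\gamma$ and using a union bound, we get $\max_j|\hat\Lambda_j-\Lambda_j|\to0$ in probability. In particular $|\hat v-v|\to0$.

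Write $\bS_i=\bS(g_i,h_i)$ and $\hat\bS_i=\hat\bS_i(g_i,h_i)$. Lemma~\ref{lem:moments} gives $\normop{\bS_i}\le C$. The matrix $\tilde\bS_i=\E[\hat\bS_i\mid\hat\Lambda]$ is $\bS_i$ multiplied on both sides by $\diag(\Lambda_j/\hat\Lambda_j)^{1/2}$. So $\normop{\tilde\bS_i}\le C$, and $\normop{\tilde\bS_i-\bS_i}\to0$ in probability.

\paragraph{The products.}
We now work given $\hat\Lambda$. For $x,y\in\R^d$, apply Lemma~\ref{lem:variance} to
\begin{equation*}
f(j,t)=x_j\hat\Lambda_j^{-1/2}g_i(t),\qquad f'(j,t)=y_j\hat\Lambda_j^{-1/2}h_i(t).
\end{equation*}
The $\ell_4$ norm of a vector is at most its $\ell_2$ norm, so
\begin{equation*}
\E\big(x^\top(\hat\bS_i-\tilde\bS_i)y\big)^2\le\frac CT|x|^2|y|^2.
\end{equation*}
Summing over $x$ in an orthonormal basis, and using $T\le d$, gives $\E|\hat\bS_iy|^2\le C(d/T)|y|^2$. We have
\begin{equation*}
\hat v^\top(\hat\bS_1\cdots\hat\bS_\ell-\tilde\bS_1\cdots\tilde\bS_\ell)\hat v=\sum_{i=1}^\ell\hat v^\top\tilde\bS_1\cdots\tilde\bS_{i-1}(\hat\bS_i-\tilde\bS_i)\hat\bS_{i+1}\cdots\hat\bS_\ell\hat v.
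\end{equation*}
By independence, each term has second moment at most
\begin{equation*}
\frac CT\Big(\frac dT\Big)^{k-1}=Cd^{\,k-1-k\gamma}\to0.
\end{equation*}
All the bounds are uniform over $\cH_d$, which concludes the proof. \qed

\subsection{Proof of the upper bounds in Theorems~\ref{thm:general}, \ref{thm:stairs} and~\ref{thm:rank}}
\label{sec:proof-upper}

\paragraph{General networks.}
The sum \eqref{eq:estimator} is a fixed linear combination of the products in Proposition~\ref{prop:products}. It therefore differs from $\bv^\top\pi(\bGamma)\bg$ by a term that tends to zero in probability, uniformly over $\cH_d$. Since $\hat\eta_k$ and $\eta(\theta)$ lie in $[0,\rho]$, it suffices to prove
\begin{equation}
\label{eq:bias}
|\bv^\top\pi(\bGamma)\bg-\eta(\theta)|\le C\sqrt k\,\rho^{k/2}.
\end{equation}
In this paragraph, $C$ depends only on $\rho$ and $L$.

For $x\in\R^{dH}$, put $f_x(j,t)=\Lambda_j^{-1/2}\sum_{m=1}^Hx_{j,m}h_m(t)$. Put also $f_*(j,t)=\bar\Lambda^{-1/2}h_0(t)$. Then
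\begin{equation*}
\norm{f_x}_2=|x|,\qquad x^\top\bGamma x=\Var N(f_x),\qquad x^\top\bg=\Cov(N(f_x),N(f_*)).
\end{equation*}
By Lemma~\ref{lem:moments} and \eqref{eq:P}, the spectrum of $\bGamma$ lies in $J$. The function $(\mathrm{Id}-P)^{-1}f_x$ vanishes after time $\tau$, so it is orthogonal to $f_*$. Since $(\mathrm{Id}-P)^{-1}f_*=f_*+(\mathrm{Id}-P)^{-1}Pf_*$, the variance formula gives
\begin{equation}
\label{eq:wh}
x^\top\bg=\Cov(N(f_x),N(Pf_*)).
\end{equation}

Define $\beta\in\R^{dH}$ by $\beta_{j,m}=v_j\int_{(m-1)\delta}^{m\delta}\psi_j$, and extend $\psi_j$ by zero to negative times. Then
\begin{equation*}
(Pf_*)(j,\tau-t)=\sqrt{\delta/\bar\Lambda}\;\psi_j^{(1)}(t),\qquad f_\beta(j,\tau-t)=\sqrt{\delta/\bar\Lambda}\;\psi_j^{(2)}(t).
\end{equation*}
Here $\psi_j^{(1)}(t)$ is the mean of $\psi_j$ over $[t,t+\delta]$. The function $\psi_j^{(2)}$ is the mean of $\psi_j$ over each bin of $[0,\tau)$, and is zero elsewhere. By (ii), both are within $C(\sqrt\delta+e^{-\tau/L})\le C\rho^{k/2}$ of $\psi_j$ in $L^2(dt)$. Hence \eqref{eq:wh} and Lemma~\ref{lem:moments} give
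\begin{equation*}
|\bg-\bGamma\beta|\le C\norm{Pf_*-f_\beta}_2\le C\sqrt\delta\,\rho^{k/2}.
\end{equation*}
We also have $|\bv|=\sqrt{\tau/\delta}$ and $|\beta|^2\le L\delta$. By \eqref{eq:eta}, $|\bv^\top\beta-\eta(\theta)|\le L^2e^{-\tau/L}$. By \eqref{eq:cheb}, $|\pi|\le12$ on $J$. Therefore
\begin{equation*}
|\bv^\top\pi(\bGamma)\bg-\bv^\top\beta|\le|\bv|\Big(12\,|\bg-\bGamma\beta|+2\rho^{k/2}|\beta|\Big)\le C\sqrt\tau\,\rho^{k/2}.
\end{equation*}
Since $\tau\le Ck$, this proves \eqref{eq:bias}.

\paragraph{Moments of a reciprocal network.}
Let $h=w^{-1/2}\ind{(0,w]}$ with $w\ge1$. We claim that, uniformly over $\cS_d$ and with $C$ independent of $w$,
\begin{equation}
\label{eq:window}
\normop{\bS(h,h)-\bSigma}\le Cw^{-1/4}.
\end{equation}
For a unit vector $x$, put
\begin{equation*}
z=\bD^{-1/2}(\bI-\bB)^{-1}x,\qquad f(j,t)=\Lambda_j^{-1/2}x_jh(t),\qquad F(j,t)=z_jh(t).
\end{equation*}
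Then $x^\top\bS(h,h)x=\norm{(\mathrm{Id}-P)^{-1}f}_2^2$ and $x^\top\bSigma x=\norm F_2^2$. Since $(\bI-\bA^\top)z=\bD^{-1/2}x$,
\begin{equation*}
\big((\mathrm{Id}-P)F-f\big)(j',s)=\sum_jz_j\int_0^\infty\varphi_{j,j'}(t)\big(h(s)-h(s+t)\big)dt.
\end{equation*}
The contribution of $t\le\sqrt w$ vanishes outside a set of times $s$ of measure $2\sqrt w$. It is bounded by $w^{-1/2}\sum_j\bA_{j,j'}|z_j|$. Since $\normop\bB\le\rho$, its squared norm is at most $Cw^{-1/2}$. By the Cauchy--Schwarz inequality, the contribution of $t>\sqrt w$ has squared norm at most
\begin{equation*}
4\Big(\max_{j'}\int_{\sqrt w}^\infty\psi_{j'}\Big)\sum_j(\bA\Lambda)_jz_j^2\le Ce^{-\sqrt w/L}.
\end{equation*}
As $(\mathrm{Id}-P)^{-1}$ is bounded on $L^2(\Lambda)$ and both matrices are symmetric, \eqref{eq:window} follows.

We combine \eqref{eq:window} with \eqref{eq:spectral} and Proposition~\ref{prop:products}. If $1-1/k<\gamma<1$, then for every $\varepsilon>0$ there is a window $w$ such that the estimators \eqref{eq:moments} satisfy
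\begin{equation}
\label{eq:momentsok}
\sup_{\theta\in\cS_d}\mathbb P_\theta\Big(\max_{\ell\le k}\Big|\hat m_\ell-\int y^\ell\,d\nu_\theta\Big|>\varepsilon\Big)\to0.
\end{equation}

\paragraph{Assortative networks.}
Let $Q(y)=\sum_{\ell\le k}Q_\ell y^\ell$ attain $E_k(\rho)$. Estimate $\eta(\theta)$ by the projection of $1-\sum_\ell Q_\ell\hat m_\ell$ onto $[0,\rho]$. By \eqref{eq:spectral} and \eqref{eq:momentsok}, its risk over $\cS_d^+$ is asymptotically at most $E_k(\rho)+\varepsilon\sum_\ell|Q_\ell|$. Letting $\varepsilon\to0$ gives the upper bound in Theorem~\ref{thm:stairs}.

\paragraph{Networks of rank $r$.}
Take $k=2r$. By monotonicity we may assume $\gamma<1$. Let $\mathcal M_r$ be the set of probability measures on $[(1+\rho)^{-2},(1-\rho)^{-2}]$ that are carried by the point $1$ and at most $r$ other points. This set is weakly compact, and it contains $\nu_\theta$ for every $\theta\in\cS_{d,r}$.

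The difference of two elements of $\mathcal M_r$ has at most $2r+1$ atoms. By the Vandermonde determinant, it vanishes if its moments of orders $0,\ldots,2r$ do. The moment map is thus continuous and injective on a compact set, so its inverse is uniformly continuous. Choose $\hat\nu\in\mathcal M_r$ whose moments are closest to $(\hat m_1,\ldots,\hat m_{2r})$, and estimate $\eta(\theta)$ by $1-\int y^{-1/2}d\hat\nu$. By \eqref{eq:momentsok}, the limiting risk can be made arbitrarily small. This proves the first part of Theorem~\ref{thm:rank}. \qed

\subsection{Proof of the lower bounds and of Corollary~\ref{cor:radius}}
\label{sec:proof-lower}

Let $y_0<\cdots<y_{k+1}$ be points of $J_\rho$. The weights
\begin{equation*}
\omega_i=\prod_{i'\ne i}(y_i-y_{i'})^{-1}
\end{equation*}
of the divided difference alternate in sign and annihilate all polynomials of degree at most $k$. Let $\nu_0$ and $\nu_1$ be the probability measures with masses proportional to $|\omega_i|$, on the even and on the odd indices respectively. They have the same normalizing constant, because $\sum_i\omega_i=0$. Hence they have the same moments up to order $k$.

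For the random network \eqref{eq:planted}, $\eta(\theta)$ converges in $L^1$ to $1-\int y^{-1/2}d\nu$. Let $\Theta_d$ be any class that contains the networks built from $\nu_0$ and $\nu_1$. For any estimator $\hat\eta$ and real numbers $a_0,a_1$,
\begin{equation*}
\max_{i=0,1}\E_{\Q_{\nu_i}}|\hat\eta-a_i|\ge\frac12|a_0-a_1|\big(1-\TV(\Q_{\nu_0},\Q_{\nu_1})\big).
\end{equation*}
For $0<\gamma<1-1/(k+1)$, Theorem~\ref{thm:match} therefore gives
\begin{equation}
\label{eq:lecam}
\liminf_{d\to\infty}\cR(\Theta_d,d^\gamma)\ge\frac12\Big|\int y^{-1/2}\,d(\nu_0-\nu_1)\Big|>0.
\end{equation}
The last inequality holds because the derivative of order $k+1$ of $y^{-1/2}$ never vanishes. It remains to choose the points.

\paragraph{Theorem~\ref{thm:stairs}.}
By Chebyshev's alternation theorem, there are $k+2$ points at which the error of the best polynomial equals $\pm E_k(\rho)$, with alternating signs. For these points the bound \eqref{eq:lecam} equals $E_k(\rho)$.

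\paragraph{Theorem~\ref{thm:general}.}
Since $\cS_d^+\subset\cH_d$, it suffices to bound $E_k(\rho)$ from below. Put $z=\rho/(2-\rho)$. As $t$ varies, $y(t)=|1-ze^{\mathrm it}|^2/(1-z)^2$ runs through $J_\rho$. A polynomial of degree $k$ in $y(t)$ has no Fourier coefficient of order $k+1$. On the other hand,
\begin{equation*}
y(t)^{-1/2}=(1-z)\Big|\sum_{\ell\ge0}c_\ell z^\ell e^{\mathrm i\ell t}\Big|^2,\qquad c_\ell=4^{-\ell}\binom{2\ell}\ell.
\end{equation*}
The coefficient of order $k+1$ of this function is at least $(1-z)c_{k+1}z^{k+1}$. Since $c_\ell\ge1/(2\sqrt\ell)$ for $\ell\ge1$, we get
\begin{equation*}
E_k(\rho)\ge\frac{(1-z)z^{k+1}}{2\sqrt{k+1}}.
\end{equation*}
The criterion for consistency follows from the two bounds of the theorem and the monotonicity of the risk in $T$.

\paragraph{Theorem~\ref{thm:rank}.}
Take $k=2r-1$ and $y_0=1$. Each of $\nu_0$ and $\nu_1$ has exactly $r$ atoms larger than $1$. So \eqref{eq:lecam} applies with $\Theta_d=\cS_{d,r}\cap\cS_d^+$.

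\paragraph{Corollary~\ref{cor:radius}.}
Choose $k$ with $\gamma<1-1/(k+1)$. For small $\varepsilon>0$, take $y_0,\ldots,y_k$ in $[1,1+\varepsilon]$ and $y_{k+1}=(1-\rho)^{-2}$. Under one hypothesis the spectral radius is at most $\varepsilon$. Under the other it equals $\rho$ with probability tending to one. The argument for \eqref{eq:lecam} gives the lower bound $(\rho-\varepsilon)/2$, and we let $\varepsilon\to0$. These matrices $\bA$ have rank at most $k+2$. They are symmetric, so their spectral radius is $\normop\bA$. The bound for $\hat\bA$ follows by taking $\normop{\hat\bA}$ as an estimator of it.

\paragraph{A known dictionary.}
Take $k=K-1$, $y_0=1$ and $y_i=\alpha_i^2$ for $i=1,\ldots,K$. Every kernel in \eqref{eq:planted} is then a nonnegative multiple of an element of the dictionary, and \eqref{eq:lecam} applies for $\gamma<1-1/K$. \qed

\end{document}
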